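# A rate of convergence for recovering a generic hyperbolic time series, up to a change of coordinates, from arbitrary small errors

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The least expansion filter
3. Examples
4. Orbits passing near a periodic point
5. A stability theorem
6. Convergence rate
7. Conclusion

**Abstract**

Let $Y_i=X_i+Z_i$, where $X_i$ is a typical orbit on a mixing hyperbolic attractor of an unknown $C^\infty$ map $F$ in $\mathbb R^d$. We assume that $F$ belongs to a known $C^\infty$-compact class and satisfies a generic nondegeneracy condition. Of the errors we assume only that $|Z_i|\le\delta$ for a small, fixed, known $\delta$. They may be biased, dependent or adversarial. We prove that the least expanding orbit compatible with $n$ observations recovers the signal, up to a smooth change of coordinates, at rate $n^{-\alpha}$ for some $\alpha>0$. The convergence is almost sure, and uniform apart from $\lceil\log n\rceil$ terms at each end. All the Lyapunov exponents can then be estimated consistently. The result is false without the change of coordinates, and false without a nondegeneracy condition.

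## 1 Introduction

We show that a chaotic signal can be recovered from a contaminated time series with no probabilistic assumption on the contamination. The data are $Y_i=X_i+Z_i$, $0\le i\le n$, where $X_{i+1}=F(X_i)$ is an orbit on a hyperbolic attractor of an unknown map.

Lalley [Lal99] recovered the $X_i$ by averaging over stretches of data that resemble one another. He required the $Z_i$ to be small, independent, of mean zero and independent of the signal. Lalley and Nobel [LN06] extended this to expansive maps. Stover [Sto04] asked how fast the method converges and gave the bound $n^{-\alpha}$, $\alpha<1/2$, for its averaged noise term. (The same rate is asserted there for the whole error, but it does not follow from the bias bound $e^{-C\kappa_n}$ with $\kappa_n=o(\log n)$. We use neither statement.)

These results rest on cancellation of errors, and many errors do not cancel. A rounding error, for instance, is repeated every time the state is repeated. Other consistency theorems also need structure in the errors, such as a likelihood model [MMNP15] or the presence of uncorrupted observations [TW16].

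Here we assume only that $|Z_i|\le\delta$, with $\delta$ small but not tending to zero. Such errors can imitate a smooth change of coordinates, so at best the signal can be recovered up to such a change. This is the same ambiguity that delay reconstruction [Tak81] has with perfect data. Our main result, Theorem 2.1, is that nothing more is lost, provided $F$ is a nondegenerate $C^\infty$ map in a known compact class. The recovery has a polynomial rate, in every dimension. Theorem 2.2 shows that nondegeneracy is generic.

The method is to choose, among all maps and orbits that fit the data to within $\delta$, those with the least expansion. Small errors cannot hide the itinerary of the signal. A map that reproduces this itinerary must expand at least as fast as the entropy requires, with equality only if the itinerary is typical for its Sinai–Ruelle–Bowen (SRB) measure. The main work is to show that near equality forces the map to be nearly smoothly conjugate to $F$ (Theorem 5.1).

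Fitting parameters to symbol frequencies was proposed, with numerical evidence, in [TTB95]. Theorem 5.1 belongs to smooth rigidity theory, which goes back to [SS85] and [Lla92]; see [OHa23] for a quantitative result in dimension one. We borrow several ideas from that theory. The sum (1) below is a periodic cycle functional of Katok and Kononenko [KK96]. Gogolev and Rodriguez Hertz [GR21] used such sums to prove that conjugacies are smooth, for codimension one Anosov maps under bunching conditions. Gogolev, Leguil and Rodriguez Hertz [GLR25] recovered eigenvalues from expansions along homoclinic orbits, for three-dimensional flows and surface maps. Our passage from leafwise to joint smoothness is in the spirit of Journé [Jou88]. What we need beyond these works is a Hölder stability estimate, on attractors that may be fractal, with no restriction on dimension or bunching.

For background on hyperbolic attractors, see [Bow75] or [KH95].

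## 2 The least expansion filter

Let $K\subset\mathbb R^d$ be a compact domain with smooth boundary. A *model* is a $C^\infty$ embedding $G:K\to\operatorname{int}K$ whose attractor $\Lambda_G=\bigcap_n G^n(K)$ is hyperbolic, topologically mixing and not a single point. The models form an open set. Put
$$\phi_G=\log|\det (DG|E^u)|\quad\text{on }\Lambda_G .$$
Every invariant probability measure has entropy at most its integral of $\phi_G$. Equality holds only for the SRB measure $\mu_G$, which has full support and exponential decay of correlations [Bow75]. For the true map $F$ we write $\Lambda,\phi,\mu$.

Fix a set $\mathcal G$ of models that is compact in the $C^\infty$ topology. It need not be finite-dimensional. An example is the set of all $G$ in a small closed $C^1$ ball about a given model that satisfy $\|G\|_{C^j}\le M_j$ for all $j$, where $(M_j)$ is any sequence.

Our estimate is defined as follows. Among all pairs $(G,x)$ with $G\in\mathcal G$, $x\in\Lambda_G$ and
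$$\max_{0\le i\le n}|G^ix-Y_i|\le\delta,$$
let $(\hat F,\hat x)$ be any pair that minimizes $\sum_{i<n}\phi_G(G^ix)$. Set $\hat X_i=\hat F^i\hat x$.

**HYPOTHESIS 2.1** *$F\in\mathcal G$, $X_i=F^iX_0$ with $X_0\in\Lambda$, and $|Z_i|\le\delta$ for all $i$.*

Under this hypothesis a minimizer exists, by compactness.

To state the second hypothesis, let $p$ be a fixed point of $F$. Let $\lambda_1,\dots,\lambda_{d_s}$ be the stable eigenvalues at $p$, and let $\nu_1,\dots,\nu_{d_u}$ be the reciprocals of the unstable ones. Put $\rho=(\lambda,\nu)\in\mathbb C^d$. We call $\rho$ *independent* if $\rho^e=\prod_i\rho_i^{e_i}\ne1$ for every nonzero $e\in\mathbb Z^d$.

For $q\in\Lambda\cap W^s_{loc}(p)$, $y\in W^u_{loc}(p)$ and $t\ge0$, let $z_t$ be the point of $W^u_{loc}(q)\cap W^s_{loc}(F^{-t}y)$, and define
$$Q_t(q,y)=\sum_{s\in\mathbb Z}\big[\phi(F^sz_t)-\phi(F^sq)-\phi(F^{s-t}y)+\phi(p)\big].\tag{1}$$
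The series converges exponentially. We show in Section 4 that when $\rho$ is independent, $Q_t$ has a unique asymptotic expansion $\sum_{e\in\mathbb N^d}c_e(\rho^e)^t$ as $t\to\infty$.

**HYPOTHESIS 2.2** *Some power of $F$ has a fixed point at which $\rho$ is independent and, for some pair $(q^0,y^0)$, the coefficients of $\rho_1^t,\dots,\rho_d^t$ in $Q_t(q^0,y^0)$ are all nonzero.*

Fix an integer $r\ge1$. A *coordinate change of size $C$* is a $C^r$ map $\Phi$ from the $1/C$-neighborhood of $\Lambda$ to $\mathbb R^d$ such that $\|\Phi\|_{C^r}\le C$ and $|\Phi x-\Phi x'|\ge|x-x'|/C$. Let $\kappa_n=\lceil\log n\rceil$.

**THEOREM 2.1** *There is a $\delta_0=\delta_0(\mathcal G)>0$ with the following property. Let $0<\delta\le\delta_0$ and assume Hypotheses 2.1 and 2.2. There are $\alpha,C>0$, depending on $F,\mathcal G,r$, such that for $\mu$-almost every $X_0$, all $n\ge n_0(X_0,\delta)$ and every choice of the errors, some coordinate change $\Phi_n$ of size $C$ satisfies*
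$$\max_{\kappa_n\le i\le n-\kappa_n}|\hat X_i-\Phi_n(X_i)|\le n^{-\alpha},\qquad \max_{0\le j\le r}\ \sup_\Lambda\|D^j(\hat F\circ\Phi_n-\Phi_n\circ F)\|\le n^{-\alpha}.$$

The errors may depend on $n$, on $F$ and on the whole orbit. The map $\Phi_n$ depends on the data.

**COROLLARY 2.1** *Let $l=l_n\to\infty$ with $l_n=o(\log n)$, and let $s_j$ denote the $j$th singular value. Under the assumptions of Theorem 2.1, for $j=1,\dots,d$,*
$$\frac1{nl}\sum_{i=\kappa_n}^{n-\kappa_n}\log s_j\big(D\hat F^l(\hat X_i)\big)$$
*converges almost surely to the $j$th Lyapunov exponent of $(F,\mu)$, whatever the errors.*

**THEOREM 2.2** *Hypothesis 2.2 holds on a residual set of models in the $C^\infty$ topology.*

The proofs use the following standard facts [Bow75, KH95]. The constants are uniform near each model, and hence on $\mathcal G$.

**LEMMA 2.1** *There are $\Delta,C>0$ and $\vartheta<1$ such that for all $G\in\mathcal G$:*

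*(a) If $x,x'\in\Lambda_G$ and $|G^ix-G^ix'|\le\Delta$ for $0\le i\le n$, then $|G^ix-G^ix'|\le C\vartheta^{\min(i,n-i)}$.*

*(b) For $\eta\le 1/C$, every two-sided $\eta$-pseudo-orbit lying within $\eta$ of $\Lambda_G$ stays within $C\eta$ of an orbit in $\Lambda_G$.*

*(c) The functions $\phi_G$ are uniformly Hölder, and $\phi_G(x)$ is continuous in $(G,x)$.*

We also use local product structure, specification and structural stability. Local stable and unstable leaves are uniformly as smooth as the map, and depend Hölder continuously on the base point. Unstable leaves lie in the attractor, and the stable leaves through an unstable disc fill a neighborhood of its center. The letters $C,c$ denote positive constants that may change from line to line.

## 3 Examples

These two examples show why Theorem 2.1 has the form it does.

### 3.1 A miscalibrated instrument

Let $\Psi$ be a diffeomorphism of $K$ with $|\Psi x-x|\le\delta$. Then $Y_i=\Psi(X_i)$ is an admissible noisy series for $F$. It is also a noise-free typical series for $\Psi F\Psi^{-1}$, which satisfies Hypothesis 2.2 if $F$ does. If $\mathcal G$ contains both maps, no method can tell these explanations apart. So $\Phi_n$ cannot be omitted.

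### 3.2 Smale's solenoid map

The simulations in [Sto04] use $F_\beta(\theta,x)=(2\theta,\beta x+\frac12e^{i\theta})$ on the solid torus, with $0<\beta<1/2$. Orbits on the attractor satisfy
$$x_t=\tfrac12\sum_{j\ge1}\beta^{j-1}e^{i\theta_{t-j}},$$
and the SRB law of the angles does not depend on $\beta$. For the same angles, $|x_t(\beta)-x_t(\beta')|\le2|\beta-\beta'|$.

Thus a noise-free typical series for $\beta'$ is an admissible noisy series for every nearby $\beta$. No method can estimate the Lyapunov exponent $\log\beta$ consistently, so Hypothesis 2.2 cannot simply be dropped. It fails here because $\phi$ is cohomologous to $\log2$, which makes $Q_t\equiv0$. By Theorem 2.2 it holds for generic small perturbations of $F_\beta$.

## 4 Orbits passing near a periodic point

In this section $p$ is a fixed point of a model $F$. For a periodic point, pass to a power. Take coordinates $(w,v)\in E^s\times E^u$ near $p$ in which the local stable and unstable manifolds are the axes. Write
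$$W^u_{loc}(q)=\{(U(v),v)\},\qquad W^s_{loc}(y)=\{(w,S(w))\},$$
so that $U(0)=q$ and $S(0)=y$. Since $Q_t(Fq,F^{-1}y)=Q_{t+2}(q,y)$, we may take $q,y$ as close to $p$ as we wish.

**LEMMA 4.1** *(a) For every $\tau>0$, $Q_t$ is a finite linear combination of sequences $t^j(\rho^e)^t$, $e\in\mathbb N^d$, plus $O(\tau^t)$. No independence is assumed.*

*(b) Suppose that $F(w,v)=(Aw,B^{-1}v)$ is linear in the chart. For small matrices $a,b$, define $w,v$ and $Q$ by*
$$w=aU(v),\qquad v=bS(w),\tag{2}$$
$$Q(a,b)=f_q(v)+g_y(w)+\log\det\big(I-DS(w)\,a\,DU(v)\,b\big).\tag{3}$$
*Here $f_q$ and $g_y$ are certain functions that vanish at $0$ and depend only on $q$ and on $y$, respectively. They are bounded in $C^{R-1}$ if the map, the chart and its inverse are bounded in $C^R$. For large $t$ and $(a,b)=(A^t,B^t)$, we have $z_t=(U(v),v)$, $F^tz_t=(w,S(w))$ and $Q_t=Q(a,b)$.*

PROOF: Adding a coboundary to $\phi$ does not change (1), so we may choose our volume elements. On $E^u$ choose one that equals $dv$ near $p$. Do the same on $\mathbb R^d/E^s$, identified near $p$ with the $v$-space. Let $\psi$ be the log Jacobian of $F$ on this quotient, and $\omega$ the log Jacobian of the projection $E^u\to\mathbb R^d/E^s$. Then $\phi=\psi+\omega-\omega\circ F$. The function $\phi$ is smooth along unstable leaves, and $\psi$ is smooth along stable leaves.

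Over a small closed ball in the $v$-space, write $W^u_{loc}(F^tq)$ as the graph of $U_t$. Define contractions $T_t$ of this ball, fixing $0$, by
$$F(U_t(T_tv),T_tv)=(U_{t+1}(v),v).$$
Put
$$f_t(v)=\sum_{s<0}\big[\phi(F^s(U_t(v),v))-\phi(F^{s+t}q)\big],\qquad g_y(w)=\sum_{s\ge0}\big[\psi(F^s(w,S(w)))-\psi(F^sy)\big].$$
These series converge with their derivatives, uniformly in $t$. Let $T$ and $f_\infty$ be the corresponding objects for $q=p$.

We have $F^tz_t=(w_t,S(w_t))$, where $w_t=U_t(S(w_t))$. Splitting (1) at $s=t$ gives
$$Q_t=f_t(S(w_t))-f_\infty(y)+g_y(w_t)+\log\det\big(I-DS(w_t)DU_t(S(w_t))\big)+\sum_{s\ge t}\log\frac{\det DT_s(0)}{\det DT(0)}.\tag{4}$$
The fourth term is $\omega(F^tz_t)-\omega(y)$. In the linear case $T_t=B$, $U_t=A^tU\circ B^t$, $f_t=f_0\circ B^t$ and $f_\infty=0$. This proves (b), with $f_q=f_0$.

For (a), say that a sequence of smooth functions has *order $\tau$* if it is a finite sum of terms $t^j(\rho^e)^t\xi_{j,e}$ plus a remainder that is $O(\tau_1^t)$ in every $C^R$ norm, for every $\tau_1>\tau$.

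Consider an operator $\mathcal L\xi=M\cdot(\xi\circ T)$, with $M$ a smooth matrix function and $M(0)$ equal to $DF|E^s(p)$ or to $1$. For large $R$, its spectral radius on the $C^R$ functions with zero $(R-1)$-jet at $0$ is less than $\tau$. On the finite-dimensional quotient, its eigenvalues are of the form $\rho^e$. So $\mathcal L^t$ is a finite sum of terms $t^j(\rho^e)^t\mathcal L_{j,e}$ plus $O(\tau^t)$. Summing geometric series, we obtain:

$(*)$ If $\xi_{t+1}-\mathcal L\xi_t$ has order $\tau$, then so does $\xi_t$.

The $U_t$ are bounded in every $C^R$ and exponentially small in $C^0$. By interpolation, $U_t$ and $T_t-T$ are $O(\vartheta^t)$ in every $C^R$, for a single $\vartheta<1$.

Suppose $U_t$ has order $\tau$. The definition of $T_t$ can be written $T_tv=\Theta(U_t(T_tv),v)$ with $\Theta$ smooth. Repeated substitution and Taylor's formula show that $T_t$ has order $\tau$. Let $M(v)$ be the $w$-derivative of the first component of $F$ at $(0,Tv)$. Up to an arbitrarily small exponential error, Taylor's formula expresses $U_{t+1}-M\cdot(U_t\circ T)$ as a sum of products, with smooth coefficients, of at least two factors from among $T_t-T$ and the $(D^jU_t)\circ T$. This difference therefore has order $\vartheta\tau$, and by $(*)$ so does $U_t$. Hence $U_t$ and $T_t$ have every order.

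Next,
$$f_{t+1}-f_t\circ T=(f_t\circ T_t-f_t\circ T)-\log\frac{\det DT_t}{\det DT_t(0)}.$$
If $f_t$ has order $\tau$, the right side has order $\vartheta\tau$. Starting from $\tau=1$ and using $(*)$, we find that $f_t$ has every order. So does $w_t$, by repeated substitution in its equation. Now (4) gives (a). ∎

These expansions are unique, because distinct sequences $t^j\sigma^t$ with $|\sigma|>\tau$ are linearly independent modulo $O(\tau^t)$.

An independent $\rho$ has no resonances, and we can use Sternberg's theorem with parameters [Ste58, Sel85]: *a $C^\infty$ map is $C^\infty$ linearizable at a hyperbolic fixed point without resonances, and for each $R$ all maps sufficiently close to it in $C^\infty$ have linearizing charts on a common neighborhood, uniformly bounded in $C^R$ together with their inverses.*

In such a chart we use eigen-coordinates $w_i,v_j$, which come in conjugate pairs for nonreal eigenvalues. From now on $a,b$ are real operators that are diagonal in these coordinates. Taylor series are written in their diagonal entries $a_i,b_j$. By (2) and (3), the linear part of $Q$ is
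$$\sum_i\partial_ig_y(0)\,q_i\,a_i+\sum_j\partial_jf_q(0)\,y_j\,b_j.\tag{5}$$
Hypothesis 2.2 says that all the factors in these coefficients are nonzero at $(q^0,y^0)$. We will often use the special cases
$$b=0\ \Rightarrow\ (w,v)=(aq,0),\qquad a=0\ \Rightarrow\ (w,v)=(0,by).\tag{6}$$

**LEMMA 4.2** *Let $\rho$ be independent. For each $N$ there are $N^*$ and $c>0$ with the following property. If $\|\Psi\|_{C^{N^*}}\le1$ on a fixed ball about $0$ and $|\Psi(A^t,B^t)|\le\epsilon$ for all $t\ge t_0$, then the $N$-jet of $\Psi$ at $0$ is $O(\epsilon^c)$. In particular it vanishes if $\epsilon=0$.*

PROOF: This is Prony's method. Choose $\tau<\min_{|e|\le N}|\rho^e|$ and $N^*$ with $\max_i|\rho_i|^{N^*}<\tau$. Then
$$\Psi(A^t,B^t)=\sum_{|e|<N^*}c_e(\rho^e)^t+O(\tau^t).$$
Let $E$ be the shift in $t$. Applying $\prod_{e'\ne e}(E-\rho^{e'})$ gives $|c_e||\rho^e|^t\le C(\epsilon+\tau^t)$. Take $\tau^t$ comparable to $\epsilon$. ∎

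The next lemma says that the stable slices of the attractor determine derivatives, however thin they are.

**LEMMA 4.3** *Let $\rho$ be independent, and suppose that for some $q$ no component of $U$ has zero Taylor series at $0$. For each $N$ there is an $R$ such that, for every $x\in\Lambda$, a $C^R$ function on $W^s_{loc}(x)$ that vanishes on $\Lambda$ near $x$ has zero $N$-jet at $x$.*

PROOF: First let $x=y\in W^u_{loc}(p)$ with all $y_j\ne0$, and regard the function $u$ as a function of $w$. It vanishes at $w(A^t,B^t)$ for large $t$. By Lemma 4.2, $u(aU(v))$ vanishes at $(a,b)=0$ to any prescribed order, if $R$ is large enough.

Since the linear part of $v$ is $by$, we may use $(a,v)$ as coordinates in place of $(a,b)$. The coefficient of $a^e$ is then $u_eU(v)^e$, where $u_e$ is a Taylor coefficient of $u$. As $U(v)^e$ vanishes to finite order, $u_e=0$ for $|e|\le N$.

The conclusion passes from $y$ to its images under $F$. By mixing and local product structure, the images of such points $y$ accumulate at any $x\in\Lambda$ within $W^s_{loc}(x)$. Continuity of the jet finishes the proof. ∎

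Under Hypothesis 2.2 this lemma applies to $F$, since all $q^0_i\ne0$. In the next lemma $G$ is not assumed to be generic.

**LEMMA 4.4** *Let $F$ satisfy Hypothesis 2.2 at the fixed point $p$. Let $G$ be a model and $h:\Lambda\to\Lambda_G$ a topological conjugacy. Suppose that $\phi_G(hp)=\phi(p)$ and $Q^G_t(hq,hy)=Q_t(q,y)$ for all $t$ and all $q,y$ near $p$. Then $DG(hp)$ and $DF(p)$ have the same eigenvalues.*

PROOF: Primes denote objects belonging to $G$, with $q'=hq$ and $y'=hy$. The unstable dimensions agree, by invariance of domain.

*Step 1: the unstable eigenvalues.* By Lemma 4.1(a) for $G$ and uniqueness of expansions, each $\rho_i$ is a monomial in $\rho'$. The $d$ exponent vectors are linearly independent, because $\rho$ is independent. They therefore span a subgroup of finite index in $\mathbb Z^d$, so $\rho'$ is independent too. We linearize $G$.

Since $(\prod\nu_j)^2=(\prod\nu'_j)^2$, the $d_u$ nonzero exponent vectors of the $\nu_j$ add up to that of $\prod\nu'_j$. After renumbering,
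$$\nu'=\nu,\qquad\lambda_i=(\lambda')^{\alpha_i}\nu^{\beta_i},$$
where the $\alpha_i\in\mathbb N^{d_s}$ are linearly independent. Substitute $a_i=(a')^{\alpha_i}b^{\beta_i}$. By Lemma 4.2, an identity between smooth functions that holds for all large $t$ becomes an identity of formal series in $(a',b)$. In particular $Q=Q'$.

Compare the coefficients of $b_j$ in (5), with $q=q^0$. We find that $y'_j$ is a fixed nonzero multiple of $y_j$. Rescale the chart so that $y'=y$. Then $h$ is smooth on $W^u(p)$.

If $q$ is homoclinic, meaning that $q\in W^u(p)$, it follows that $v'=H(v)$ for a smooth $H$ depending only on $q$. Take $y=y^0$ and $a'=0$. By (6), $H(by^0)=by^0$, so the Taylor series of $H$ is the identity. Hence $v'=v$ as series, and (2) gives
$$S'(w')=S(w)\quad\text{for homoclinic }q\text{ and all }y.\tag{7}$$

*Step 2: a choice of $q$.* Suppose that for $q^0$ some component $U'_l$ had zero Taylor series. Then $Q'$ would not involve $a'_l$. But $Q$ contains every $a_i$ when $y=y^0$, and some $\alpha_i$ has a nonzero $l$th entry. So Lemma 4.3 applies to $G$.

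Consequently $\prod_lq'_l$ does not vanish identically near $hq^0$ in the stable slice. Homoclinic points are dense in the slice, so there is a homoclinic $q$ with all $q_i$ and all $q'_i$ nonzero. Fix this $q$.

*Step 3: all $\beta_i$ vanish.* Take $y=y^0$. Let $\Gamma$ be the additive monoid generated by those $\alpha_i$ for which $\beta_i=0$. Put $b=0$ in (7) and in $Q=Q'$. We find that $S'(a'q')$ and $g'_{y'}(a'q')$ contain only powers of $a'$ with exponents in $\Gamma$. Since all $q_i'\neq0$, the Taylor series of $S'$ and $g'_{y'}$ contain only exponents in $\Gamma$.

Solving $v'=bS'(a'U'(v'))$ by iteration shows that the $a'$-exponents of $v'$ lie in $\Gamma$. The matrix $DS'(w')\,a'DU'(v')$ is the derivative of $S'(a'U'(\cdot))$ at $v'$, so the same holds for it. By (3) it then holds for $Q'$. But $(a')^{\alpha_i}b^{\beta_i}$ has the nonzero coefficient $\partial_ig_y(0)q_i$ in $Q$. So every $\alpha_i$ lies in $\Gamma$, and linear independence forces every $\beta_i$ to be $0$.

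*Step 4: each $\alpha_i$ is a unit vector.* Comparing the coefficients of $(a')^{\alpha_i}$, with $y=y^0$ and $q$ varying, shows that $h^{-1}$ is given on the stable slice by $q_i=c_i(q')^{\alpha_i}$, with $c_i\ne0$. This map respects complex conjugation. It is a local diffeomorphism at the point chosen in Step 2.

Now let $y\in W^u_{loc}(p)$ be a backward iterate of that homoclinic point. Transporting the map along the orbit, we obtain $w=H_1(w')$ for a local diffeomorphism $H_1$. At $b=0$ this reads
$$\big(q_i(a')^{\alpha_i}\big)_i=H_1(a'q').$$
The right side has invertible linear part. So the $\alpha_i$ are distinct unit vectors. ∎

PROOF OF THEOREM 2.2: It suffices to work near one model, following one periodic point $p$. The derivative of the return map at $p$ can be perturbed freely, so independence holds on a dense $G_\delta$ set $\mathcal I$. We show that the condition on the coefficients is open and dense in $\mathcal I$.

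Along a convergent sequence in $\mathcal I$, follow $q^0,y^0$ by structural stability. Each $Q_t$ converges. By Sternberg's theorem and Lemma 4.1(b), the expansions have uniformly bounded coefficients and remainders. By uniqueness the coefficients converge, which proves openness.

For density, take a homoclinic point $x$. We compose $F$ with diffeomorphisms $\chi$ supported in a small ball about $x$ that misses the rest of the closure of its orbit. This leaves a linearizing chart at $p$ unchanged. Let $q$ and $y$ be forward and backward iterates of $x$ in this chart. Let $D^s\subset W^s(p)$ and $D^u\subset W^u(p)$ be small discs through $x$.

Choose points of $D^s$ and $D^u$, close to $x$, whose iterates in the chart have all their eigen-coordinates along the respective axis nonzero. Let $\chi$ move the second point to the first. This arranges that all $q_i,y_j\ne0$ for the perturbed homoclinic orbit.

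Next take coordinates $(\xi,\zeta)$ at $x$ with $D^s=\{\zeta=0\}$ and $D^u=\{\xi=0\}$. Near $x$ let
$$\chi(\xi,\zeta)=\big(\xi,(1+\ell_1(\xi)+\ell_2(\zeta))\zeta\big),$$
where $\ell_1,\ell_2$ are small linear forms. This map preserves both discs and is tangent to the identity at $x$. By the series defining $g_y$ and $f_q$, it changes $Dg_y(0)$ by $d_u\ell_1$ and $Df_q(0)$ by $(d_u+1)\ell_2$, each composed with a fixed linear isomorphism. Almost every small choice makes all the coefficients in (5) nonzero. ∎

## 5 A stability theorem

Say that $G\in\mathcal G$ *tracks* $F\in\mathcal G$ if there is a map $h:\Lambda\to\Lambda_G$ with $hF=Gh$ and $|hx-x|\le\Delta/4$. By Lemma 2.1(a), $h$ is unique and injective. It is also Hölder, uniformly in $G$: if the orbits of $x,x'$ stay within $\Delta/2$ for times $|i|\le l$, then $|hx-hx'|\le C\vartheta^l$.

**THEOREM 5.1** *Let $F\in\mathcal G$ satisfy Hypothesis 2.2. There are $C,c>0$ with the following property. Suppose that $G\in\mathcal G$ tracks $F$, that $0<\epsilon\le1/C$, and that*
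$$\int(\phi_G\circ h-\phi)\,d\mu\le\epsilon.\tag{8}$$
*Then there is a coordinate change $\Phi$ of size $C$ such that, on $\Lambda$, $|\Phi-h|\le\epsilon^c$ and $\|D^j(G\Phi-\Phi F)\|\le\epsilon^c$ for $0\le j\le r$.*

The proof relies on five lemmas, for which we make some conventions. If the theorem fails, it fails with $C=k$ and $c=1/k$ for some $G_k$, $h_k$ and $\epsilon_k\le1/k$. Passing to a subsequence, we have $G_k\to G_*$ in $C^\infty$ and $h_k\to h_*$ uniformly, and $G_*$ tracks $F$ through $h_*$.

We drop the index $k$ and take it to be large. *Bounded* means bounded uniformly in $k$. *Negligible* means $O(\epsilon^c)$ for some $c>0$ independent of $k$. We reach a contradiction by constructing, along a subsequence, coordinate changes of bounded size with negligible errors.

Until the last step we replace all maps by the power in Hypothesis 2.2. This does not change $h$, and it multiplies the integral in (8) by a constant. Let $N=r+N_1$, where $N_1$ is the smoothness that Lemma 4.2 requires for 1-jets. Let $R$ be a large integer. The requirements on $R$ below depend only on $N$, $F$ and $\mathcal G$.

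**LEMMA 5.1** *The maps $h_*$ and $h$ are onto. The differences $\phi_G(hp)-\phi(p)$ and $Q_t^G(hq,hy)-Q_t(q,y)$ are negligible, uniformly in $t,q,y$. For $G_*,h_*$ they vanish.*

PROOF: The image of $\mu$ under $h_*$ has entropy $\int\phi\,d\mu\ge\int\phi_{G_*}\circ h_*\,d\mu$. So it is the SRB measure of $G_*$, and $h_*$ is onto. By Lemma 2.1(a), $h$ is $h_*$ followed by the conjugacy given by structural stability. Hence $h$ is onto, and $-\phi_G\circ h$ has pressure zero.

Code $F$ by a Markov partition, with shift $\sigma$. By [Bow75, Chapter 1], $-\phi$ and $-\phi_G\circ h$ are cohomologous to functions $\log P$ and $\log P'$ of the future coordinates. These have bounded Hölder norms and satisfy $\sum_{\sigma z=x}P(z)=\sum_{\sigma z=x}P'(z)=1$. Under $\mu$, $P$ is the conditional law of the first symbol given the later ones. By Pinsker's inequality,
$$C\epsilon\ge\int\sum_{\sigma z=x}P(z)\log\frac{P(z)}{P'(z)}\,d\mu(x)\ge\frac12\int\Big(\sum_{\sigma z=x}|P-P'|(z)\Big)^2d\mu(x).$$
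If $|P-P'|=\eta$ somewhere, it is at least $\eta/2$ on a cylinder of length $O(1+\log(1/\eta))$. Such a cylinder has measure at least $c\eta^C$. So $\sup|\log P-\log P'|$ is negligible. Therefore the average of $\chi=\phi_G\circ h-\phi$ over any periodic orbit is bounded in modulus by one negligible number $\epsilon'$.

Let $I_1,\dots,I_4$ be the orbit segments of $z_t$, $q$, $F^{-t}y$, $p$ over the times $-l\le s<l$. Up to $O(\vartheta^l)$, the pairs $I_1,I_2$ and $I_3,I_4$ have common beginnings, and the pairs $I_1,I_3$ and $I_2,I_4$ have common ends. By specification there are segments $J_1,J_2$ of length $O(l)$ such that
$$I_1J_1I_4J_2,\qquad I_3J_1,\qquad I_2J_2$$
are periodic pseudo-orbits with jumps $O(\vartheta^l)$.

Shadow these by periodic orbits, and subtract the last two sums of $\chi$ from the first. The $J$'s cancel. So the series (1), formed with $\chi$, is at most $Cl(\epsilon'+\vartheta^{cl})$ in modulus. Take $l$ comparable to $\log(1/\epsilon)$. The same argument with $\epsilon'=0$ and $l\to\infty$ applies to $G_*$. ∎

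**LEMMA 5.2** *After a change of $G$ that is negligible in $C^R$, and a negligible change of the conjugacy $h$, the following holds. There is a diffeomorphism $L$ on a fixed neighborhood of $p$, bounded in $C^R$ together with its inverse, such that $Lp=hp$, $GL=LF$ near $p$, and $L-h$ is negligible on $\Lambda\cap(W^s_{loc}(p)\cup W^u_{loc}(p))$.*

PROOF: By Lemma 4.4, $G_*$ has the same eigenvalues at $h_*p$ as $F$ has at $p$. So the maps $G$ have linearizing charts bounded in $C^{R+1}$, and $\rho'\to\rho$. We may take $A',B'$ diagonal in the same coordinates as $A,B$.

Expand $Q_t(q^0,y^0)$ and $Q^G_t(hq^0,hy^0)$ as in Lemma 4.2, with $\tau<\min|\rho_i|$. To their difference apply all the factors $E-(\rho')^e$, and all the factors $E-\rho^e$ except $E-\rho_i$. The coefficient of $\rho_i^t$ is nonzero, so
$$|\rho_i-\rho_i'|\,|\rho_i|^t\le C(\epsilon^c+\tau^t).$$
Thus $\rho'-\rho$ is negligible. It follows that $(Q'-Q)(A^t,B^t)$ is negligible uniformly in $t,q,y$. By Lemma 4.2, the linear parts (5) of $Q$ and $Q'$ differ negligibly.

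Fixing $q=q^0$, and then $y=y^0$, we get $y_j'=c_jy_j$ and $q_i'=\tilde c_iq_i$ up to negligible errors. The constants are the ratios of the corresponding derivatives in (5). Evaluation at $(q^0,y^0)$ shows that they and their reciprocals are bounded. Let $L$ be this diagonal map between the charts.

Then $LFL^{-1}-G$ is negligible in $C^R$ near $hp$. With a fixed cutoff function, change $G$ to $LFL^{-1}$ near $hp$. By structural stability and shadowing, $h$ changes negligibly. ∎

We now spread $L$ over the attractor. Use an adapted metric, in which $F$ contracts stable leaves and $F^{-1}$ contracts unstable leaves by a factor less than $\vartheta<1$. Write $W^s_\varrho(x)$ and $W^u_\varrho(x)$ for closed leafwise balls. For a small fixed $\varrho$ put
$$\Lambda^s_m=\Lambda\cap F^{-m}W^s_\varrho(p),\qquad\Lambda^u_m=F^mW^u_\varrho(p).$$
Choose $\varrho_0$ so small that $\Lambda\cap W^s_{\varrho_0}(x)\subset\Lambda^s_{m+1}$ for $x\in\Lambda^s_m$, and likewise for unstable leaves.

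By mixing there is an $m_0$ such that $\Lambda^s_{m_0}$ meets every $W^u_{\varrho_0}(x)$, and $\Lambda^u_{m_0}$ meets every $W^s_{\varrho_0}(x)$. Iterating, for all $x\in\Lambda$ and $m\ge m_0$,
$$\Lambda^s_m\cap W^u_{C\vartheta^m}(x)\ne\emptyset,\qquad\Lambda^u_m\cap W^s_{C\vartheta^m}(x)\ne\emptyset.\tag{9}$$

At a point of $\Lambda^u_t$, let $L^+$ be the germ of $G^tLF^{-t}$. Along $W^s(p)$, let $L^-=G^{-t}LF^t$ wherever this is defined. Neither changes when $t$ is increased.

From now on $m=\lfloor c_0\log(1/\epsilon)\rfloor$, with $c_0>0$ small. Then $\vartheta^m$ is negligible. An error grows by at most $C^m$ in $4m$ steps, so for all sufficiently small $c_0$,
$$|L^+-h|\le\epsilon^c\text{ on }\Lambda^u_{4m},\qquad|L^--h|\le\epsilon^c\text{ on }\Lambda^s_{4m},\tag{10}$$
with $c$ independent of $c_0$. Let $M_0\ge1$ bound the first derivatives of $F^{\pm1}$ and $G^{\pm1}$ near the attractors.

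The obvious bound on the derivatives of $L^\pm$ is $C^m$. The next lemma replaces it by a constant along the leaves.

**LEMMA 5.3** *There is a fixed $\varrho_1\in(0,\varrho_0]$ such that $L^-$ is defined and bounded in $C^R$ on the discs $W^s_{\varrho_1}(x)$, $x\in\Lambda^s_{3m}$. Likewise, $L^+$ is bounded in $C^R$ on the discs $W^u_{\varrho_1}(x)$, $x\in\Lambda^u_{3m}$.*

PROOF: Parametrize the discs $W^s_{\varrho_0}(x)$ by rescaled leafwise exponential maps $\gamma_x$ on the closed unit ball $\mathbb B$. With all choices of orthonormal frame, these form a $C^\infty$-compact family. Choose $N_0$ with $M_0\vartheta^{N_0}\le1/4$. Let $|u|_{N_0}$ be the sum of the norms of the derivatives of $u$ at $0$ of order at most $N_0$.

If $R$ is large, then for every $\zeta>0$ there is a $C_\zeta$ such that, for all $x\in\Lambda$ and $u\in C^R(\mathbb B)$,
$$|u|_{N_0}\le\zeta\|u\|_{C^R}+C_\zeta\sup_{\gamma_x^{-1}\Lambda}|u|.\tag{11}$$
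Otherwise there would be functions of $C^R$ norm one, with $|u|_{N_0}\ge\zeta$, whose suprema on the corresponding slices tend to zero. Take a $C^{R-1}$ limit along a subsequence on which the charts converge. By local product structure, each point near $0$ of the limiting slice is a limit of points of the other slices. So the limit function vanishes there, contrary to Lemma 4.3.

Let $x_0\in\Lambda^s_0$ and $x_t=F^{-t}x_0$ for $0\le t\le3m$. For a large fixed integer $j$, put
$$o_t=G^{j-t}Lx_0,\qquad u_t=G^{j-t}LF^t\gamma_{x_t}-o_t.$$
Then
$$u_{t+1}=\Gamma_t\circ u_t\circ\varphi_t,\qquad\Gamma_t(\xi)=G^{-1}(o_t+\xi)-o_{t+1},\qquad\varphi_t=\gamma_{x_t}^{-1}F\gamma_{x_{t+1}}.$$
Both $\Gamma_t$ and $\varphi_t$ fix $0$ and are bounded in $C^R$, with $\|D\Gamma_t\|\le M_0$ and $\|D\varphi_t\|\le\vartheta$. By (10), $\Gamma_t$ is defined on a ball of fixed radius $\eta_1\le1$.

Let $\eta>0$ be given. We have $G^jL=LF^j$ on $W^s_{loc}(p)$, and the conjugacies $h$ are equicontinuous. So, using (10), we can take $j$ and then $k$ so large that
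$$\|u_0\|_{C^R}\le\eta,\qquad|u_t|\le\eta\ \text{ on }\gamma_{x_t}^{-1}\Lambda\quad(0\le t\le3m).$$

Suppose inductively that $\|u_i\|_{C^R}\le\eta_1$ for $i<t$, so that $u_t$ is defined on $\mathbb B$. Let $M=\max(\eta,\max_{i\le t}\|u_i\|_{C^0})$. The chain rule, and interpolation between $C^0$ and $C^R$, give
$$\|D^Ru_{i+1}\|\le M_0\vartheta^R\|D^Ru_i\|+C\|u_i\|_{C^{R-1}}\le\tfrac12\|D^Ru_i\|+C'\|u_i\|_{C^0}.\tag{12}$$
Hence $\|u_i\|_{C^R}\le C_1M$ for $i\le t$. By Taylor's formula and (11), for $l\le i\le t$,
$$\|u_i\|_{C^0}\le M_0^l\sup_{\vartheta^l\mathbb B}|u_{i-l}|\le M_0^l\big(\zeta C_1M+C_\zeta\eta+C_1M\vartheta^{lN_0}\big).$$
Choose $l$, and then $\zeta$, so that this is at most $M/2+C\eta$. For $i<l$ we have $\|u_i\|_{C^0}\le M_0^l\eta$. Thus $M\le C\eta$, and $\|u_t\|_{C^R}\le C_2\eta$, where $C_2$ does not depend on $t,j,\eta$. Taking $\eta\le\eta_1/C_2$ closes the induction.

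Finally, $L^-\gamma_{x_t}=G^{-j}(o_t+u_t)$ is defined and bounded in $C^R$ on a smaller fixed ball. For $L^+$, use the same argument with the inverse maps. In that case $\gamma_x^{-1}\Lambda=\mathbb B$, and (11) is ordinary interpolation. ∎

**LEMMA 5.4** *If $c_0$ is small enough, then at every $x\in\Lambda^u_{m+1}\cap\Lambda^s_{m+1}$ the restrictions of $L^+$ and $L^-$ to $W^s(x)$ have $(N+1)$-jets that differ negligibly.*

PROOF: Use $L$ to identify the two linearizing charts, so that $q'-q$ and $y'-y$ are negligible. Write $\approx$ when Taylor coefficients at $0$ differ negligibly, up to order $N+2$ or, after one differentiation, $N+1$.

Fix a homoclinic $q$ with all $q_i\ne0$. Let $H(v)$ be the $v$-coordinate of $L^+(U(v),v)$. Since $hz_t=z_t'$, (10) and Lemma 4.2 give $v'\approx H(v)$ as functions of $(a,b)$, uniformly in $y$. Taking $y=y^0$ and $a=0$ gives $H\approx\mathrm{id}$, by (6).

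So for every $y$ we have $bS'(w')\approx bS(w)$. The terms linear in $b$ give
$$S'(aq')\approx S(aq).$$

Now let $y=F^{-m-1}x$, which lies in $\Lambda^u_0\cap\Lambda^s_{2m+2}$. By (10) and Lemmas 5.3 and 4.2,
$$L^-(w,S(w))\approx(w',S'(w')).$$
At $b=0$ this becomes $L^-(aq,S(aq))\approx(aq,S(aq))$. Since $a\mapsto aq$ is invertible, the lemma holds at $y$, with an error $O(\epsilon^c)$ whose exponent does not depend on $c_0$. Transporting the jets from $y$ to $x$ multiplies the error by at most $C^m$. Take $c_0$ small. ∎

**LEMMA 5.5** *The derivatives $D^iL^+$, $i\le N+1$, in all directions of $\mathbb R^d$, are bounded on the discs $W^u_{\varrho_1}(x)$, $x\in\Lambda^u_m$.*

PROOF: We show by induction that $J_i=D^iL^+$ is bounded in $C^{R-i}$ along these discs. The case $i=0$ is Lemma 5.3. Suppose the claim holds below $i$.

First, $J_i$ is bounded at the points of the discs that lie in $\Lambda^s_m$. If one of its arguments is in $E^u$, its value is a leafwise derivative of $J_{i-1}$. If all its arguments are in $E^s$, its value is an $i$th derivative of $L^+$ along the stable leaf, up to terms involving $J_1,\dots,J_{i-1}$. That derivative is bounded by Lemmas 5.3 and 5.4.

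Next, differentiate $L^+=GL^+F^{-1}$ to get
$$J_i=\mathcal M\cdot(J_i\circ F^{-1})+\mathcal N.$$
Here $\|\mathcal M\|\le M_0^{i+1}$, and by induction $\mathcal M$ and $\mathcal N$ are bounded in $C^{R-i}$ along the discs. Let $M<\infty$ be the supremum of $|J_i|$ over all the discs. We take $R$ so large that $M_0^{i+1}\vartheta^{R-i}\le1/4$. The argument of (12), started on the discs centered in $\Lambda^u_0$ where $L^+=L$, bounds the leafwise $C^{R-i}$ norm of $J_i$ by $C(M+1)$.

By (9), $M\le C+C\vartheta^m(M+1)$. Since $m\to\infty$, $M$ is bounded. ∎

PROOF OF THEOREM 5.1:

*Step 1: construction of $\Phi$.* Let $P_x$ be the Taylor polynomial of degree $N$ of $L^+$ at $x$. By Lemma 5.5 its coefficients are bounded. Let $x_1,x_2\in\Lambda^u_m$ with $|x_1-x_2|\le\sigma$, where $\sigma$ is below a small constant.

Call $z$ *good* if it lies on a disc $W^s_{\varrho_1}(x')$ with $x'\in\Lambda^s_m\cap W^u_{\varrho_1}(x_1)$. By (9) and the Hölder dependence of stable leaves, every point of a fixed ball about $x_1$ is within a negligible distance of a good point.

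Let $z$ be good with $|z-x_1|\le\sigma$, and let $x$ be $x_1$ or $x_2$. The local stable leaf of $z$ meets $W^u_{\varrho_1}(x)$ at a point $x'\in\Lambda^u_{m+1}\cap\Lambda^s_{m+1}$. By transversality, $x'$ is within $C\sigma$ of both $x$ and $z$. Lemmas 5.3–5.5 and Taylor's formula on the stable leaf give
$$|L^-z-P_{x'}(z)|\le C\sigma^{N+1}+C\epsilon^c.$$
Along a path $\gamma$ of length $O(\sigma)$ from $x$ to $x'$ in the unstable leaf,
$$\frac{d}{ds}P_{\gamma(s)}(z)=\frac1{N!}D^{N+1}L^+(\gamma)\big(\dot\gamma,z-\gamma,\dots,z-\gamma\big).$$
So $|P_{x'}(z)-P_x(z)|\le C\sigma^{N+1}$.

Comparing both polynomials with $L^-$ at the good points, we get
$$|P_{x_1}-P_{x_2}|\le C\sigma^{N+1}+\eta$$
on the whole ball of radius $\sigma$ about $x_1$, with $\eta>0$ negligible. Put $\sigma_0=\eta^{1/(N+1)}$. If $|x_1-x_2|\ge\sigma_0$, equivalence of norms on polynomials gives
$$\|D^j(P_{x_1}-P_{x_2})(x_1)\|\le C|x_1-x_2|^{N+1-j},\qquad 0\le j\le N.$$
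For distant points this follows from the bound on the coefficients.

Choose a maximal $\sigma_0$-separated subset of $\Lambda^u_m$ containing $p$. Whitney's extension theorem [Ste70, Chapter VI] gives a map $\Phi$ on $\mathbb R^d$, bounded in $C^{N,1}$, with Taylor polynomial $P_x$ at each point $x$ of this subset. By (9), every point of $\Lambda$ is within a negligible distance of the subset. By (10) and the uniform Hölder continuity of the original $h$, the difference $\Phi-h$ is negligible on $\Lambda$.

*Step 2: derivatives.* Suppose $u$ is bounded in $C^{N_1}$ on a fixed neighborhood of $\Lambda$ and negligible on $\Lambda$. We claim that $Du$ is negligible on $\Lambda$. Along $E^u$ this follows by interpolation.

For $E^s$, apply Lemma 4.2 to $C^{-l}u(F^l(w,S(w)))$, for each $y\in\Lambda^u_0$ and $q=q^0$, and put $b=0$. This gives $\|Du|E^s\|\le C^l\epsilon^c$ on $\Lambda^u_l$. Take $l$ to be a small multiple of $\log(1/\epsilon)$. The claim follows from (9) and the Lipschitz bound on $Du$.

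Now return to the original $F$, $G$ and $h$. The function $u=G\Phi-\Phi F$ is bounded in $C^N$ near $\Lambda$. It is negligible on $\Lambda$, because $Gh=hF$. Applying the claim $r$ times gives the stated bounds on its derivatives.

*Step 3: invertibility.* Along a subsequence, $\Phi\to\Phi_*$ in $C^N$ on compact sets. On $\Lambda$ we have $\Phi_*=h_*$ and
$$(DG_*\circ h_*)\,D\Phi_*=(D\Phi_*\circ F)\,DF.$$
The matrix $D\Phi_*(p)=\lim DL(p)$ is invertible. By the displayed identity, $\det D\Phi_*$ is therefore nonzero on $W^u(p)$ and on the compact set $\Lambda^s_{m_0}$.

For $x\in W^u(p)$, choose $x'\in W^u_{\varrho_0}(x)\cap\Lambda^s_{m_0}$. With the Hölder function $\chi=\log|\det DG_*|\circ h_*-\log|\det DF|$, we have
$$\log\left|\frac{\det D\Phi_*(x)}{\det D\Phi_*(x')}\right|=\sum_{s<0}\big[\chi(F^sx)-\chi(F^sx')\big],$$
which is bounded. So $|\det D\Phi_*|$ is bounded below on $W^u(p)$, and hence on $\Lambda$.

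Since $\Phi_*$ is injective on $\Lambda$, it is bi-Lipschitz on a neighborhood of $\Lambda$. The same then holds uniformly for $\Phi$ when $k$ is large. Thus the maps $\Phi$ are coordinate changes of bounded size, which is the required contradiction. ∎

## 6 Convergence rate

It remains to show that the filter satisfies (8) with $\epsilon$ a negative power of $n$. The following lemma is the only probabilistic step.

**LEMMA 6.1** *For each $\gamma\in(0,1]$ there is a $c>0$ such that, for $\mu$-almost every $X_0$ and all large $n$,*
$$\Big|\frac1n\sum_{i<n}f(X_i)-\int f\,d\mu\Big|\le n^{-c}\|f\|_{C^\gamma}\quad\text{for all }f\in C^\gamma(\Lambda).$$

PROOF: Let $V_n$ be the supremum of the left side over $\|f\|_{C^\gamma}\le1$. Take a partition of unity at scale $\sigma$, consisting of $O(\sigma^{-d})$ functions with Lipschitz norms $O(1/\sigma)$. By decay of correlations, the time average of each has variance $O(\sigma^{-2}n^{-1})$. Each $f$ is within $C\sigma^\gamma$ of a combination of these functions with bounded coefficients. So
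$$\mathbb E\,V_n\le C(\sigma^\gamma+\sigma^{-d-1}n^{-1/2})\le Cn^{-2c_1}$$
when $\sigma$ is a suitable power of $n$.

Let $M>1/c_1$ be an integer. By Markov's inequality and the Borel–Cantelli lemma, almost surely $V_n\le n^{-c_1}$ for all large $n$ of the form $j^M$. Between $j^M$ and $(j+1)^M$, $V_n$ changes by $O(1/j)$. ∎

PROOF OF THEOREM 2.1: Fix $X_0$ with a dense forward orbit and satisfying Lemma 6.1 for all rational $\gamma$. Almost every point qualifies. Take $n$ so large that $X_0,\dots,X_{n-1}$ are $\delta$-dense in $\Lambda$.

Whatever the errors, $|\hat X_i-X_i|\le2\delta$ for $0\le i\le n$. Hence $\Lambda$ lies within $3\delta$ of $\Lambda_{\hat F}$, and $|\hat F-F|\le C\delta$ on $\Lambda$, with $C$ depending only on $\mathcal G$. So every $F$-orbit in $\Lambda$ is a $C\delta$-pseudo-orbit of $\hat F$.

If $\delta_0(\mathcal G)$ is small, Lemma 2.1(b) gives a shadowing orbit within $\Delta/4$, and it is unique by Lemma 2.1(a). Thus $\hat F$ tracks $F$ through a map $h$. Since $|\hat X_i-hX_i|\le2\delta+\Delta/4\le\Delta$, Lemma 2.1(a) gives
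$$|\hat X_i-hX_i|\le C\vartheta^{\min(i,n-i)}.\tag{13}$$

The pair $(F,X_0)$ is one of the competitors in the definition of the filter. By (13) and Lemma 2.1(c),
$$\sum_{i<n}\phi_{\hat F}(hX_i)\le\sum_{i<n}\phi_{\hat F}(\hat X_i)+C\le\sum_{i<n}\phi(X_i)+C.$$
The function $\phi_{\hat F}\circ h-\phi$ depends on the data, but it lies in a fixed Hölder ball. Lemma 6.1 therefore gives (8) with $\epsilon=Cn^{-c}$.

Let $\Phi_n$ be given by Theorem 5.1. For $\kappa_n\le i\le n-\kappa_n$, the right side of (13) is at most $Cn^{-\log(1/\vartheta)}$. Both assertions follow for a small enough $\alpha>0$. ∎

PROOF OF COROLLARY 2.1: Theorem 2.1 and the chain rule give
$$D\hat F^l(\hat X_i)=D\Phi_n(X_{i+l})\,DF^l(X_i)\,D\Phi_n(X_i)^{-1}+O(C^ln^{-\alpha}).$$
The singular values of $DF^l$ are at least $C^{-l}$, and $C^l=n^{o(1)}$. Hence
$$\log s_j(D\hat F^l(\hat X_i))=\log s_j(DF^l(X_i))+O(1).$$
The function $l^{-1}\log s_j(DF^l)$ is uniformly bounded and has Lipschitz norm $n^{o(1)}$. By Lemma 6.1, its time average differs from its integral by $o(1)$. The integral tends to the $j$th Lyapunov exponent by Oseledets' theorem. ∎

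## 7 Conclusion

For a nondegenerate $C^\infty$ hyperbolic attractor in a known compact class, small bounded errors conceal only the choice of coordinates. The least expansion filter recovers the signal up to that choice at a polynomial rate. In particular, a long record kept to a fixed, sufficient number of decimal places determines all the Lyapunov exponents, including the negative ones.

The exponent $\alpha$ comes from a compactness argument, and we do not claim that it is optimal. The filter is defined by a minimization for which we give no efficient algorithm. The proof uses many derivatives and uniform hyperbolicity, so it does not cover maps that are only $C^2$, or the Hénon map.
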